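\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,braket}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\Pr{\mathrm{P}}
\def\C{\mathbb{C}}
\def\Id{\mathbb{I}}
\def\Tr{\operatorname{Tr}}
\def\Hyp{\mathrm{Hyp}}
\def\Part{\mathcal{P}}
\def\Fish{\mathcal{I}}

\begin{document}

\title{The Advantage of Entangled Learning Rules Needs No Entanglement Across Any Cut of the Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum measurement class learning, a learner measures labeled quantum samples and selects a two-outcome measurement that predicts the label of a fresh sample. Das and Magner gave a separation between entangled and non-adaptive single-copy learning rules: $O(d^4)$ against $\Omega(d^5)$ samples in dimension $d$, at accuracy $\epsilon$ of order $1/d$. We show that the whole advantage is available to a rule whose measurement is unentangled across every bipartition of the training set. More generally, we consider rules that are separable across every partition of the samples into at most $\ell$ groups. For the class of all two-outcome measurements, we prove that their optimal sample complexity is
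\[
\Theta\Big(\frac{d^2}{\epsilon^2}\min\{d,\;1+\epsilon\sqrt{\ell}\}\Big)
\]
for all $d$, all $\ell$ and all small $\epsilon$. The same rate holds for state tomography. We then construct, for each $\eta>0$, classes that a rule separable across every bipartition learns to fixed accuracy from a constant number of samples, under every distribution, while fully separable rules need $\Omega(d^{1-\eta})$ samples. Bound entangled measurements therefore give both optimal tomography and an unbounded learning advantage.
\end{abstract}

\section{Introduction}

A learner whose data are quantum states must measure them before drawing any conclusion, and it may measure them one at a time or jointly. In quantum measurement class PAC learning~\cite{HPS}, each state comes with a classical label, and the learner must choose from a given class a measurement that predicts the label of a new state nearly as well as possible. Das and Magner~\cite{DM} asked whether joint measurements save samples in this framework. Their main theorem concerns the class of all two-outcome measurements on $\C^d$ at accuracy of order $1/d$. It states that an entangled rule succeeds with $O(d^4)$ samples, whereas non-adaptive single-copy rules need $\Omega(d^5)$.

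One might expect the better rule to require a measurement that is entangled between some part of the training set and the rest. We show that it does not. There is a sample-optimal rule with the following property: however the samples are divided between two laboratories, the laboratories can implement the rule's POVM exactly, by measuring separately and combining their outcomes. Each implementation uses joint measurements inside a laboratory, but they all realize the same POVM. Its effects are thus separable across every cut, although they are not all fully separable.

We determine how far this phenomenon extends. The optimal rate survives division among $\ell$ laboratories for $\ell$ up to order $1/\epsilon^2$. Beyond that point the sample complexity grows as $\sqrt\ell$ until it reaches the single-copy rate. We also show that, for other hypothesis classes, rules of this kind have an advantage far larger than the one in~\cite{DM}.

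\subsection{Prior work}

\paragraph{Measurement class learning}
The framework is due to~\cite{HPS} and was developed in~\cite{MP}. The closest work to ours is~\cite{DM}, whose hypothesis class, plug-in rule and family of hard states we reuse. We do not rely on its lower bound. The last step of that proof applies an $\Omega(d^3/\gamma^2)$ testing bound with $\epsilon$ in place of the packing radius $\gamma=\Theta(d\epsilon)$, and our Theorem~\ref{thm:main} establishes the stated rate by another route.

\paragraph{Entangled measurements in tomography and other tasks}
Tomography takes $\Theta(d^2/\epsilon^2)$ copies with general measurements~\cite{Haah,OW} and $\Theta(d^3/\epsilon^2)$ with adaptive single-copy measurements~\cite{CHLLS}. With successive measurements on blocks of $t\le d^2$ copies, the rate is $\Theta(d^3/(\sqrt t\,\epsilon^2))$~\cite{CLL,PSW,KLMR}; see~\cite{NZ} for low-rank states. The algorithms behind these bounds place no restriction on the entanglement of the measurement within a block. Gaps exponential in the number of qubits are known for Pauli shadow tomography and purity testing~\cite{CCHL}, and between block sizes~\cite{NTGK}.

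\paragraph{Bound entangled measurements}
Operators that are separable across every cut but not fully separable go back to~\cite{UPB}, and appear in local state discrimination in~\cite{HS}. Separability of a measurement with respect to a partition of the copies is studied in~\cite{Yi}; the biseparable measurements there are mixtures over cuts, which is a much weaker restriction than ours. In several learning problems, measurements with positive partial transpose (PPT) are known to lose the advantage of entanglement. They do no better than single-copy measurements in purity and product testing~\cite{Harrow,AB}, and bound entanglement gives no exponential advantage in the Pauli channel and conjugate-state problems of~\cite{KJO}. To our knowledge, it was not known that PPT measurements can attain the optimal tomography rate, or that they can learn from constantly many samples when separable measurements need polynomially many in $d$.

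\subsection{Our contributions}
\begin{enumerate}
\item For the class studied in~\cite{DM}, we find the sample complexity, up to constants, of rules separable across all partitions into $\ell$ groups. The rates stated in~\cite{DM} are the endpoints $\ell=1$ and $\ell=\infty$ at $\epsilon=\Theta(1/d)$. The upper bound comes from an exact convolution identity for a family of POVMs. The lower bound comes from writing independent copies of a state as a mixture of free-fermion states.
\item We give a separation of $O(1)$ against $\Omega(d^{1-\eta})$ samples at constant accuracy. The faster rule is distribution-free and separable across every cut. The lower bound covers all fully separable rules, including adaptive rules that return to a sample many times.
\end{enumerate}
The proofs are in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Three auxiliary lemmas are proved in the appendix.

\section{Main results}

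\subsection{Preliminaries}

\subsubsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A two-outcome POVM on $\C^d$ is identified with its effect $0\le M\le\Id$ for outcome $1$, and $\Hyp_d$ is the set of all such effects. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

\subsubsection{PAC learning of measurement classes}
A data distribution is given by label probabilities $p_0,p_1$ and by the average states $\rho,\sigma$ of the samples labeled $0$ and $1$. The risk of $M$ is its probability of mislabeling a sample:
\begin{equation}\label{eq:risk}
R(M)=p_1-\Tr(M\Delta),\qquad \Delta:=p_1\sigma-p_0\rho .
\end{equation}
A \emph{learning rule} for $\Hyp\subseteq\Hyp_d$ with $m$ samples assigns to each string of $m$ labels a POVM on $(\C^d)^{\otimes m}$ with outcomes in $\Hyp$. It is $(\epsilon,\delta)$-PAC for a family of distributions if, for each of them, its output on $m$ independent samples has risk at most $\inf_{\Hyp}R+\epsilon$ with probability at least $1-\delta$.

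Let $\Part$ be a partition of the samples into groups. A POVM is \emph{local} across $\Part$ if it is a classical post-processing of fixed measurements on the individual groups. It is \emph{LOCC} across $\Part$ if parties holding one group each can implement it with local operations and classical messages. It is \emph{separable} across $\Part$ if the effect of each measurable set of outcomes is a sum of tensor products of positive semidefinite operators on the groups. Each property implies the next.

\begin{definition}[$\ell$-wise local, LOCC and separable rules]
Let $\ell\in\{1,2,\dots,\infty\}$. A POVM is $\ell$-wise local (respectively LOCC, separable) if it is local (respectively LOCC, separable) across every partition into at most $\ell$ groups. A learning rule has one of these properties if its POVM has it for every label string. We call $\infty$-wise separable rules fully separable.
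\end{definition}

The case $\ell=1$ is no restriction. The single-copy rules of~\cite{DM}, and their adaptive versions, are fully separable. The effects of a $2$-wise separable POVM stay positive when any subset of the samples is transposed.

We use the following immediate closure properties. Both $\ell$-wise separability and $\ell$-wise LOCC are preserved by post-processing, by randomly permuting the samples, by discarding samples or replacing them with fixed states, and by running measurements in succession on disjoint samples.

\subsection{Main result: The sample complexity of $\ell$-wise separable rules}

Define
\[
m_*(d,\epsilon,\ell):=\min\Big\{\frac{d^3}{\epsilon^2},\ \frac{d^2}{\epsilon^2}+\frac{\sqrt\ell\,d^2}{\epsilon}\Big\}.
\]

\begin{theorem}[Tight bounds for every number of groups]\label{thm:main}
Let $d\ge2$, $0<\epsilon\le1/480$ and $1\le\ell\le\infty$.
\begin{enumerate}
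\item[(a)] Some $\ell$-wise local rule for $\Hyp_d$ with $O(m_*)$ samples is $(\epsilon,1/3)$-PAC for all distributions.
\item[(b)] Every $\ell$-wise separable rule for $\Hyp_d$ that is $(\epsilon,1/3)$-PAC for the distributions with $p_0=1/2$ and $\rho=\Id/d$ uses $\Omega(m_*)$ samples.
\end{enumerate}
\end{theorem}

For example, take $\epsilon=\Theta(1/d)$ as in~\cite{DM}. Then $O(d^4)$ samples suffice for a rule that is local across every partition into $d^2$ groups. The complexity is $\Theta(\sqrt\ell\,d^3)$ for $d^2\le\ell\le d^4$, and it is $\Theta(d^5)$ from $\ell=d^4$ on. The factor $d$ between $\ell=2$ and $\ell=\infty$ persists at constant $\epsilon$.

\begin{corollary}\label{cor:tomo}
In the same range, estimating a state on $\C^d$ to trace-norm error $\epsilon$ with probability $2/3$ by an $\ell$-wise separable POVM takes $\Theta(m_*)$ copies. In particular, a POVM that is PPT across every cut attains the unrestricted rate $O(d^2/\epsilon^2)$.
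\end{corollary}

\emph{Remarks.} The lower bound uses many partitions at once. For one fixed partition into $\ell\ge\epsilon^{-2}$ equal groups, the block tradeoff of~\cite{PSW,KLMR} gives a rate proportional to $(\ell\epsilon^2)^{1/3}$, whereas ours is proportional to $(\ell\epsilon^2)^{1/2}$.

The value $\delta=1/3$ is not essential. Part (a) is proved by Markov's inequality. For (b), a rule with any fixed $\delta<1$ can be repeated $O_\delta(1)$ times and its outputs compared on $O_\delta(\epsilon^{-2})$ fresh samples, giving a $(2\epsilon,1/3)$-PAC rule. So (b) holds for every fixed $\delta<1$, with a constant depending on $\delta$, when $d$ is large and $\epsilon\le1/960$.

\subsection{Main result: An unbounded advantage}

\begin{theorem}[Constantly many samples against polynomially many]\label{thm:gap}
There are constants $C,d_0$ with the following property. For all integers $d\ge d_0$ and $\sqrt d\le r\le d/200$ there is a class $\Hyp$ of $4d^4$ projectors on $\C^d$ such that, for $0<\epsilon\le1/8$:
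\begin{enumerate}
\item[(a)] If $d/r\ge C(\ell/\epsilon)^4$, some $\ell$-wise LOCC rule with
\[
O\Big(\frac{\ell^2}{\epsilon^2}\cdot\frac{\log d}{\log(d/r)}\Big)
\]
samples is $(\epsilon,1/3)$-PAC for all distributions.
\item[(b)] Every fully separable rule that is $(\epsilon,1/3)$-PAC for the distributions with $p_0=1/2$ and $\rho=\Id/d$ uses at least $r/(64\epsilon^2)$ samples.
\end{enumerate}
\end{theorem}

Fix $\ell\ge2$, $\epsilon$ and $\eta\in(0,1/2]$. With $r=\lceil d^{1-\eta}\rceil$ and $d\to\infty$, the two bounds are $O(\ell^2/(\eta\epsilon^2))$ and $\Omega(d^{1-\eta}/\epsilon^2)$. With $r$ a small constant times $d$, they are of order $\log d$ and $d$.

\section{Conclusions and discussion}

For the class of all two-outcome measurements, optimal learning requires a POVM that is not fully separable. It does not require entanglement across any bipartition, or across any partition into $O(1/\epsilon^2)$ groups. This also limits a proof technique. Relaxing single-copy measurements to PPT measurements gives tight bounds in~\cite{AB}, but it loses a factor $d$ for tomography and gives only a constant bound for the classes of Theorem~\ref{thm:gap} with $r=\lceil d^{1-\eta}\rceil$.

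Our results concern sample complexity, and we make no claim about running time. We do not know whether every measurement class learnable from $m$ samples has a $2$-wise separable rule with $\mathrm{poly}(m,\log d,1/\epsilon)$ samples. Purity testing shows that a proof would have to use the linearity of the risk.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Proposition~\ref{prop:upper} gives the upper bound and Proposition~\ref{prop:lower} the lower bound. We choose the parameters in Section~\ref{sec:together}.

\subsection{Preliminaries}

Fix an orthonormal basis $(B_\alpha)_{\alpha\le d^2}$ of the Hermitian $d\times d$ matrices. Then $\sum_\alpha B_\alpha TB_\alpha=\Tr(T)\Id$ for all $T$. On any tensor power of $\C^d$, let $J(B)$ be the sum of the operators that apply $B$ to one factor.

We recall some standard facts on Schur--Weyl duality; see~\cite{OW,Mac}. For a Young diagram $\lambda$ with $|\lambda|=n$ boxes and at most $d$ rows, let $\Pi_\lambda$ be the isotypic projector on $(\C^d)^{\otimes n}$. It commutes with permutations, with every $Z^{\otimes n}$ and with every $J(B)$. On its range, $J(\ket v\bra v)$ has spectrum in $[0,\lambda_1]$ for each unit vector $v$. A permutation-invariant operator $A$ is determined by the function $Z\mapsto\Tr(AZ^{\otimes n})$. Put
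\[
(K)_\lambda:=\prod_{(i,j)\in\lambda}(K+j-i),\qquad [K]_\lambda:=\prod_{(i,j)\in\lambda}(K-j+i),
\]
where $i$ is the row and $j$ the column of a box. The dual Cauchy identity and the hook-content formula give, for integers $s\ge1$,
\begin{equation}\label{eq:cauchy}
\det(\Id+Z)^s=\sum_{\lambda:\,\lambda_1\le s}\frac{[s]_\lambda}{|\lambda|!}\Tr\big(\Pi_\lambda Z^{\otimes|\lambda|}\big).
\end{equation}

Let $\mathsf W_K$ be the Wishart law, that is, the law of $GG^\dagger$ for a $d\times K$ matrix $G$ of independent standard complex Gaussians. The first auxiliary lemma is a form of the gamma integral on the positive cone~\cite[Ch.~VII]{FK}.

\begin{lemma}[Wishart moments]\label{lem:wishart}
If $W\sim\mathsf W_K$ and $\lambda$ has at most $K$ rows, then $\E[\Pi_\lambda W^{\otimes|\lambda|}]=(K)_\lambda\Pi_\lambda$. If $W\sim\mathsf W_{K+d}$ and $\lambda_1\le K$, then $\E[\Pi_\lambda(W^{-1})^{\otimes|\lambda|}]=\Pi_\lambda/[K]_\lambda$.
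\end{lemma}

The second is an analogue of the van Trees inequality~\cite{GL} on the unitary group. Write $D_\alpha f(U):=\frac{d}{dt}f(e^{itB_\alpha}U)|_{t=0}$. For a finite family of smooth positive probabilities $p_z(U)$, the total Fisher information is $\Fish(U):=\sum_{z,\alpha}(D_\alpha p_z)^2/p_z$.

\begin{lemma}[Fisher information controls correlation]\label{lem:corr}
Let $U$ be Haar distributed, draw $z$ from $p_z(U)$, and let $M_z\in\Hyp_d$. If $\Fish(U)\le\Fish_0$ for all $U$, then every traceless Hermitian $T$ satisfies
\[
\E\Tr(M_zUTU^\dagger)\le\frac{\|T\|_F\sqrt{\Fish_0}}{2d}.
\]
\end{lemma}

\subsection{Sample complexity upper bound via a divisible measurement}

\begin{proposition}\label{prop:upper}
For every $m$ there is an $\ell$-wise local rule for $\Hyp_d$ whose excess risk, under every distribution, has second moment at most
\[
\frac{3d^2}{m}+\min\Big\{\frac{d^3}{m},\frac{2\ell d^4}{m^2}\Big\}.
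\]
\end{proposition}

For integers $n\ge0$ and $K\ge\min\{n,d\}$, define
\[
E_{K,n}(dS):=\sum_{|\lambda|=n}\frac{\Pi_\lambda S^{\otimes n}}{(K)_\lambda}\,\mathsf W_K(dS).
\]
Every $\lambda$ in the sum has at most $K$ rows, so $(K)_\lambda>0$. By Lemma~\ref{lem:wishart}, $E_{K,n}$ is a POVM on $n$ copies whose outcome is a positive semidefinite matrix $S$. After dividing $S$ by its trace, it is the pretty good measurement for an induced measure on states. For $K\le d$ that measurement and its second moments are studied in~\cite{PSTW}; see also~\cite{Haah}. Keeping the trace and allowing $K>d$ gives the identity we need.

\begin{lemma}[Convolution identity]\label{lem:conv}
For Hermitian $\Theta>-\Id$,
\begin{equation}\label{eq:laplace}
\int e^{-\Tr(\Theta S)}E_{K,n}(dS)=\det(\Id+\Theta)^{-K}\big((\Id+\Theta)^{-1}\big)^{\otimes n}.
\end{equation}
Consequently, $E_{K,n}$ is $\ell$-wise local when $K=\min\{n,\ell d\}$.
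\end{lemma}
\begin{proof}
Let $V=(\Id+\Theta)^{-1/2}$. A change of variables in each Gaussian column gives
\[
\E[e^{-\Tr(\Theta W)}f(W)]=\det(\Id+\Theta)^{-K}\,\E f(VWV),\qquad W\sim\mathsf W_K .
\]
Since $V^{\otimes n}$ commutes with each $\Pi_\lambda$, Lemma~\ref{lem:wishart} yields \eqref{eq:laplace}.

Now take a partition into at most $\ell$ groups, of sizes $n_g$. Since $\sum_g\min\{n_g,d\}\le\min\{n,\ell d\}=K$, we can choose integers $K_g\ge\min\{n_g,d\}$ with sum $K$. Measure group $g$ with $E_{K_g,n_g}$ and add the outcomes. The Laplace transform of the resulting POVM is the tensor product of the transforms of the groups, which is the right side of \eqref{eq:laplace}. The transforms exist in a neighborhood of $\Theta=0$, so they determine the operator-valued measures entry by entry. The two POVMs are therefore equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
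On $\sigma^{\otimes n}$, the outcome of $E_{K,n}$ satisfies
\[
\log\E e^{-\Tr(\Theta S)}=-K\log\det(\Id+\Theta)+n\log\Tr\big(\sigma(\Id+\Theta)^{-1}\big).
\]
Expanding to second order gives $\E S=K\Id+n\sigma$ and, for Hermitian $B$,
\[
\operatorname{Var}\Tr(BS)=K\Tr B^2+2n\Tr(\sigma B^2)-n(\Tr\sigma B)^2 .
\]
Summing over $B=B_\alpha$, we obtain
\begin{equation}\label{eq:mse}
\E\|S-K\Id-n\sigma\|_F^2\le Kd^2+2nd .
\end{equation}

The learning rule is as follows.
\begin{enumerate}
\item For $y\in\{0,1\}$, let $n_y$ be the number of samples labeled $y$ and put $K_y=\min\{n_y,\ell d\}$. Measure these samples with $E_{K_y,n_y}$, obtaining $S_y$.
\item Output the projector $\hat M$ onto the positive eigenspace of $\hat\Delta:=\big((S_1-K_1\Id)-(S_0-K_0\Id)\big)/m$.
\end{enumerate}
It is $\ell$-wise local by Lemma~\ref{lem:conv}. Given the labels, $S_0$ and $S_1$ are independent and $\hat\Delta$ has mean $(n_1\sigma-n_0\rho)/m$. This mean differs from $\Delta$ by $(n_1/m-p_1)(\sigma+\rho)$, whose expected squared Frobenius norm is at most $1/m$. Hence
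\[
\E\|\hat\Delta-\Delta\|_F^2\le\frac{d^2\min\{m,2\ell d\}}{m^2}+\frac{2d+1}{m}.
\]
Let $M_*$ minimize the risk. Because $\hat M$ maximizes $\Tr(M\hat\Delta)$,
\begin{equation}\label{eq:plugin}
R(\hat M)-R(M_*)\le\Tr\big((M_*-\hat M)(\Delta-\hat\Delta)\big)\le\|\Delta-\hat\Delta\|_1\le\sqrt d\,\|\Delta-\hat\Delta\|_F .
\end{equation}
Squaring and taking expectations proves the claim.
\end{proof}

\subsection{Lower bound for $\ell$-wise separable rules}

Fix $0<\gamma\le1/10$. Let $X_0$ be diagonal with $\lfloor d/2\rfloor$ entries $+1$, as many entries $-1$, and one entry $0$ if $d$ is odd. For $X$ unitarily conjugate to $X_0$, put $\sigma_X:=(\Id+\gamma X)/d$. Consider a POVM on $m$ copies with finitely many outcomes $M\in\Hyp_d$. We call it \emph{informative} if $\E\Tr(MX)\ge d/18$ on input $\sigma_X^{\otimes m}$ for every $X$.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_0$ such that every informative POVM on $m$ copies satisfies the following.
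\begin{enumerate}
\item[(i)] $m\ge d^2/(1458\gamma^2)$.
\item[(ii)] Suppose the POVM is $\ell$-wise separable. If positive integers $s$ and $k\le\ell$ satisfy $sk\ge C_0d/\gamma^2$ and $s\sqrt k<d/(100\gamma)$, then $m>skd/100$.
\end{enumerate}
\end{proposition}

For (ii), we replace the independent copies by $k$ groups in a correlated state from which a separable measurement learns little. The two inputs will be nearly identical once the copies are shuffled.

We work with states $\omega=\bigoplus_n\omega_n$ on $\bigoplus_{n\ge0}(\C^d)^{\otimes n}$, so that the number of copies is random. Such a state has generating function $g_\omega(Z):=\sum_n\Tr(\omega_nZ^{\otimes n})$, which determines it if each block is permutation invariant. For a positive definite $Y$ and an integer $s\ge1$, define
\[
\tau_s(Y):=\det(\Id+Y)^{-s}\sum_{\lambda:\,\lambda_1\le s}\frac{[s]_\lambda}{|\lambda|!}\,\Pi_\lambda Y^{\otimes|\lambda|}.
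\]
The coefficients are positive and only blocks with $n\le sd$ occur. By \eqref{eq:cauchy}, $\tau_s(Y)$ is a state, with
\begin{equation}\label{eq:gen}
g_{\tau_s(Y)}(Z)=\Big(\frac{\det(\Id+YZ)}{\det(\Id+Y)}\Big)^s .
\end{equation}
Physically, it describes free fermions with one-particle space $\C^d\otimes\C^s$, with the second factor traced out.

Concatenating independent systems multiplies their generating functions, and shuffling the copies leaves the generating function unchanged. So \eqref{eq:gen} implies that
\begin{equation}\label{eq:shuffle}
\text{concatenating $k$ independent systems in state $\tau_s(Y)$ and shuffling the copies gives $\tau_{sk}(Y)$.}
\end{equation}

The next lemma is the key step.

\begin{lemma}[Independent copies as a mixture of fermionic states]\label{lem:mix}
Let $K\ge C_0d/\gamma^2$ be an integer, with $C_0$ a large absolute constant. Put $\nu=Kd/50$ and $\pi_X:=\bigoplus_ne^{-\nu}(\nu\sigma_X)^{\otimes n}/n!$. There are probability measures $\mu_X$ on positive definite matrices, equivariant under unitary conjugation, such that
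\begin{enumerate}
\item[(i)] $\frac12\big\|\pi_X-\int\tau_K(Y)\,\mu_X(dY)\big\|_1\le1/200$;
\item[(ii)] for $Y\sim\mu_X$, the matrix $H:=(50Q-\Id)/\gamma$, where $Q:=Y(\Id+Y)^{-1}$, satisfies $\Pr[\|H-X\|>1/50]\le1/300$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=\nu\sigma_X$, $\Pi=\sum_{\lambda_1\le K}\Pi_\lambda$ and $\beta=\Tr(\Pi\pi_X)$. Let $W\sim\mathsf W_{K+d}$ and $Y=x^{1/2}W^{-1}x^{1/2}$. By Lemma~\ref{lem:wishart}, averaging over $W$ cancels the coefficients $[K]_\lambda$:
\begin{equation}\label{eq:mix}
e^{-\nu}\,\E\big[\det(\Id+Y)^K\tau_K(Y)\big]=e^{-\nu}\sum_{\lambda_1\le K}\frac{\Pi_\lambda x^{\otimes|\lambda|}}{|\lambda|!}=\Pi\pi_X .
\end{equation}
Let $\mu_X$ have density $\beta^{-1}e^{-\nu}\det(\Id+Y)^K$ with respect to the law of $Y$. Taking traces in \eqref{eq:mix} shows that $\mu_X$ is a probability measure. It is equivariant, and $\int\tau_K\,d\mu_X=\Pi\pi_X/\beta$.

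Since $\Pi$ commutes with $\pi_X$, the distance in (i) is $1-\beta$. By the RSK correspondence (see~\cite{OW}), under $\pi_X$ the variable $\lambda_1$ is distributed as the length of a longest weakly increasing subsequence of a random word. The word has $\mathrm{Poisson}(\nu)$ length and independent letters whose probabilities are the eigenvalues of $\sigma_X$, all at most $2/d$. Counting weakly increasing subsequences of length $K\ge d$ gives
\[
1-\beta\le\frac{\nu^K}{K!}\binom{K+d-1}{K}\Big(\frac2d\Big)^K\le\Big(\frac{8e\nu}{dK}\Big)^K\le2^{-K}.
\]
This proves (i) and shows that $\beta\ge1/2$.

For (ii), fix a unit vector $v$ and $|\theta|\le1$. Write $A_v=\bra vA\ket v$ for a matrix $A$, and put $Z=\Id+(e^\theta-1)\ket v\bra v>0$. By \eqref{eq:gen} and convexity,
\[
g_{\tau_K(Y)}(Z)=\big(1+(e^\theta-1)Q_v\big)^K\ge e^{\theta KQ_v}.
\]
Also $\Pi\pi_X/\beta\le2\pi_X$ and $g_{\pi_X}(Z)=\exp((e^\theta-1)x_v)$. With $w=K/50=\nu/d$ we have $KQ-x=\gamma w(H-X)$ and $x_v\le2w$. Therefore
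\[
\E_{\mu_X}e^{\theta\gamma w(H-X)_v}\le2e^{(e^\theta-1-\theta)x_v}\le2e^{2w\theta^2}.
\]
Taking $\theta=\pm\gamma/400$ gives $\Pr[|(H-X)_v|\ge1/100]\le4e^{-w\gamma^2/80000}$. The unit sphere of $\C^d$ has a $1/4$-net of at most $81^d$ points, and $\|H-X\|$ is at most twice the maximum of $|(H-X)_v|$ over the net. A union bound proves (ii) when $C_0$ is large.
\end{proof}

We next bound the Fisher information. For positive definite $Y$ with extreme eigenvalues $y_{\min},y_{\max}$, let
\[
\kappa(Y):=\sqrt{y_{\max}/y_{\min}}-\sqrt{y_{\min}/y_{\max}} .
\]
The proof below expresses scores through one-body marginals, as in~\cite{ZH,KLMR}, and cancels cross terms as Gill and Massar do~\cite{GM}. Outcomes whose probability vanishes identically are omitted.

\begin{lemma}[Fisher information]\label{lem:fisher}
Let $Y=UY_0U^\dagger$ with $Y_0>0$ fixed.
\begin{enumerate}
\item[(i)] If $\Tr Y_0=1$, every finite rank-one POVM applied to $Y^{\otimes m}$ has $\Fish\le md^2\|Y_0\|\kappa(Y_0)^2$.
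\item[(ii)] Every finite POVM applied to $\tau_s(Y)^{\otimes k}$ whose effects are products of $k$ rank-one operators has $\Fish\le kds^2\kappa(Y_0)^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $L(B)=i(Y^{-1/2}BY^{1/2}-Y^{1/2}BY^{-1/2})$ and $L_\alpha=L(B_\alpha)$. In an eigenbasis of $Y$, the map $L$ multiplies entry $(j,j')$ by $i(\sqrt{y_{j'}/y_j}-\sqrt{y_j/y_{j'}})$. So $L$ preserves Hermiticity, has norm $\kappa:=\kappa(Y_0)$ for the Frobenius norm, and satisfies $\Tr L_\alpha=\Tr(YL_\alpha)=0$.

Let $\omega$ be $Y^{\otimes m}$ or $\tau_s(Y)$. Its support does not depend on $U$. Since $J(B)\omega^{1/2}=\omega^{1/2}J(Y^{-1/2}BY^{1/2})$, we have
\[
D_\alpha\omega=i[J(B_\alpha),\omega]=\omega^{1/2}J(L_\alpha)\omega^{1/2}.
\]
If $\omega\psi=0$, then $\bra\psi D_\alpha\omega\ket\psi=0$. For any other vector $\psi$, with $\phi=\omega^{1/2}\psi/\|\omega^{1/2}\psi\|$,
\begin{equation}\label{eq:score}
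D_\alpha\log\bra\psi\omega\ket\psi=\bra\phi J(L_\alpha)\ket\phi .
\end{equation}

In case (i), completeness gives $\sum_zp_z\ket{\phi_z}\bra{\phi_z}=\omega$. The mean square of \eqref{eq:score} is therefore at most $\Tr(\omega J(L_\alpha)^2)=m\Tr(YL_\alpha^2)\le m\|Y_0\|\kappa^2$. Now sum over $\alpha$.

In case (ii), $p_z$ is a product of $k$ factors, so its score is a sum of $k$ terms of the form \eqref{eq:score}. By completeness, the expected product of two different terms is the trace of a tensor product with two factors $D_\alpha\omega$ and all other factors $\omega$. This trace is zero. It remains to bound a single term. Define $\Gamma$ by $\Tr(\Gamma B)=\bra\phi J(B)\ket\phi$ for all $B$. The vector $\phi$ is supported on diagrams with $\lambda_1\le s$, so $0\le\Gamma\le s\Id$. Hence
\[
\sum_\alpha\big(\Tr\Gamma L_\alpha\big)^2=\sum_\alpha\big(\Tr[(\Gamma-\tfrac s2\Id)L(B_\alpha)]\big)^2\le\kappa^2\|\Gamma-\tfrac s2\Id\|_F^2\le\kappa^2ds^2/4 .
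\]
Adding the $k$ contributions proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Throughout, $X=UX_0U^\dagger$ with $U$ Haar distributed.

(i) Refine the POVM into rank-one effects. We have $\|\sigma_X\|\le2/d$ and $\kappa(\sigma_X)\le3\gamma$, so $\Fish\le18md\gamma^2$ by Lemma~\ref{lem:fisher}(i). Lemma~\ref{lem:corr} with $T=X_0$ gives $d/18\le\gamma\sqrt{18m}/2$, which is the claim.

(ii) Put $K=sk$ and $\nu=Kd/50$. Suppose for contradiction that $m\le skd/100=\nu/2$. Extend the POVM to any number $n$ of copies as follows. If $n\ge m$, shuffle the copies and measure the first $m$. Otherwise output $M=0$. For each $n$ the extension is permutation invariant and $\ell$-wise separable.

By Chebyshev's inequality, $\pi_X$ has at least $m$ copies with probability at least $1-4/\nu\ge9/10$. Thus $\E\Tr(MX)\ge d/20$ on input $\pi_X$.

Now consider the experiment that draws $X$, then $Y\sim\mu_X$, and then measures $\tau_K(Y)$. For traceless Hermitian $T$ and $M\in\Hyp_d$,
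\begin{equation}\label{eq:traceless}
|\Tr(MT)|=|\Tr((M-\Id/2)T)|\le\tfrac12\sqrt d\,\|T\|_F .
\end{equation}
In particular $|\Tr(MX)|\le d/2$, and Lemma~\ref{lem:mix}(i) gives $\E\Tr(MX)\ge d/20-d/200$ in this experiment.

Let $H^\circ$ be the traceless part of $H$, and let $\mathcal B$ be the event $\|H\|\le2$. When $\|H-X\|\le1/50$, the event $\mathcal B$ holds and $|\Tr(M(H^\circ-X))|\le d/100$ by \eqref{eq:traceless}. In all cases $|\mathbf 1_{\mathcal B}\Tr(MH^\circ)-\Tr(MX)|\le3d/2$. By Lemma~\ref{lem:mix}(ii),
\begin{equation}\label{eq:corrlow}
\E[\mathbf 1_{\mathcal B}\Tr(MH^\circ)]\ge\frac d{20}-\frac d{200}-\frac d{100}-\frac{3d}{2}\cdot\frac1{300}=\frac{3d}{100}.
\end{equation}

We bound the same quantity from above. By \eqref{eq:shuffle} and permutation invariance, the law of $M$ given $Y$ is obtained by measuring the concatenation of $k$ independent systems in state $\tau_s(Y)$. For each list $(n_1,\dots,n_k)$ of their sizes, the POVM on $\sum_gn_g$ copies is separable across these $k\le\ell$ groups. Taking the direct sum over lists gives a POVM on the $k$ systems that is separable and does not depend on $Y$. Refine it into finitely many products of rank-one operators.

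The marginal law of $Y$ is unitarily invariant, and $\mathcal B$ depends only on the spectrum of $Y$. Condition on a spectrum in $\mathcal B$. The eigenvalues $q$ of $Q$ then lie in $[(1-2\gamma)/50,(1+2\gamma)/50]$, and those of $Y$ are $q/(1-q)$. Since $\gamma\le1/10$, we get $\log(y_{\max}/y_{\min})\le5.2\gamma$ and $\kappa(Y)\le2\sinh(2.6\gamma)\le6\gamma$. Lemma~\ref{lem:fisher}(ii) gives $\Fish\le9\gamma^2kds^2$. Also $\|H^\circ\|_F\le2\sqrt d$, and $H^\circ$ is conjugated along with $Y$. Applying Lemma~\ref{lem:corr} for each such spectrum and averaging,
\[
\E[\mathbf 1_{\mathcal B}\Tr(MH^\circ)]\le\frac{2\sqrt d\cdot3\gamma s\sqrt{kd}}{2d}=3\gamma s\sqrt k<\frac{3d}{100}.
\]
This contradicts \eqref{eq:corrlow}.
\end{proof}

\subsection{Putting everything together}\label{sec:together}

Part (a) of Theorem~\ref{thm:main} follows from Proposition~\ref{prop:upper} and Markov's inequality.

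For part (b), set $\gamma=48\epsilon$ and take an $\ell$-wise separable PAC rule with $m$ samples. Given $\sigma_X^{\otimes m}$, draw uniform labels, replace the copies labeled $0$ by $\Id/d$, run the rule, and round its output to a finite $\epsilon$-net of $\Hyp_d$ in operator norm. This POVM is $\ell$-wise separable and has excess risk at most $2\epsilon$ with probability at least $2/3$.

Here $\Delta=\gamma X/(2d)$. With $h=\lfloor d/2\rfloor\ge d/3$, the excess risk of $M$ is $\frac{\gamma}{2d}(h-\Tr MX)$. So $\Tr(MX)\ge h-d/12$ with probability at least $2/3$, and $\Tr(MX)\ge-h$ always. It follows that $\E\Tr(MX)\ge h/3-d/18\ge d/18$, so the POVM is informative.

Let $u=\min\{\gamma\sqrt\ell,d\}$, so that $m_*=O((1+u)d^2/\gamma^2)$. If $u$ is below a large absolute constant, Proposition~\ref{prop:lower}(i) suffices. Otherwise $A:=d/(200\gamma)\ge1$, and we take $k=\min\{\ell,\lfloor A^2\rfloor\}$ and $s=\lfloor A/\sqrt k\rfloor\ge1$. Then $s\sqrt k\le A<d/(100\gamma)$ and
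\[
sk\ge A\sqrt k/2=\Omega(ud/\gamma^2),
\]
which exceeds $C_0d/\gamma^2$ because $u$ is large. Proposition~\ref{prop:lower}(ii) gives $m=\Omega(ud^2/\gamma^2)=\Omega(m_*)$. This proves Theorem~\ref{thm:main}.

For the upper bound in Corollary~\ref{cor:tomo}, measure $E_{K,n}$ with $K=\min\{n,\ell d\}$ and output a state nearest to $(S-K\Id)/n$ in Frobenius norm. Then apply \eqref{eq:mse} and Markov's inequality. For the lower bound, \eqref{eq:plugin} turns an estimate $\hat\sigma$ into a hypothesis with excess risk at most $\|\hat\sigma-\sigma_X\|_1/2$. After rounding, this is an informative POVM, and the argument above applies. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:proof2}

\subsection{The hypothesis class}

\begin{lemma}[Random projectors]\label{lem:proj}
For $d\ge d_0$ and $\sqrt d\le r\le d/200$, there are $N=4d^4$ projectors $P_1,\dots,P_N$ of rank $r$ such that, with $X_i:=(d/r)P_i-\Id$,
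\begin{enumerate}
\item[(i)] $\|P_iP_j\|\le\mu:=9\sqrt{r/d}$ for $i\ne j$;
\item[(ii)] $\frac1N\sum_i\bra vX_i\ket v^2\le2/r$ for every unit vector $v$.
\end{enumerate}
\end{lemma}

We take $\Hyp=\{P_1,\dots,P_N\}$.

\subsection{Upper bound for $\ell$-wise LOCC rules}

The rule looks for indices $i$ such that many samples pass the test $P_i$. The next lemma shows that all $N$ such events fit into one POVM, with a normalization that does not grow with $N$.

\begin{lemma}[Sums of threshold projectors]\label{lem:threshold}
Let $1\le a\le n$ be integers and $b=\lceil2n/a\rceil$. On $n$ copies, let $T_i$ be the spectral projector of $J(P_i)$ for eigenvalues at least $a$. If $(4\mu b^{3/2})^{a/2}\le1/N$, then $\|\sum_iT_i\|\le2b\le6n/a$.
\end{lemma}
\begin{proof}
Put $\zeta=\mu\sqrt{2b}$ and $x=1/(b\zeta)$. The hypothesis gives $b\mu\le1/2$ and $x>1$.

Let $W$ project onto the sum of the ranges of fewer than $b$ of the $P_j$, and let $P_i$ be another projector in the class. For $w=\sum_jw_j$ with $w_j$ in the range of $P_j$, we have $\|w\|^2\ge(1-b\mu)\sum_j\|w_j\|^2$. Hence $\|P_iw\|\le\mu\sum_j\|w_j\|\le\zeta\|w\|$, that is, $\|P_iW\|\le\zeta<1$.

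Let $W'$ project onto the sum of the ranges of $W$ and $P_i$, and let $Z=W'-W$. The projectors $Z$ and $P_i$ have the same rank, so
$\|P_i-Z\|=\|(\Id-Z)P_i\|=\|WP_i\|\le\zeta$.
Since $x^{J(P)}=(\Id+(x-1)P)^{\otimes n}$ for any projector $P$,
\begin{equation}\label{eq:newletter}
\|T_ix^{-J(Z)}\|\le x^{-a}\big\|(\Id+(x-1)P_i)(\Id+(x-1)Z)^{-1}\big\|^n\le x^{-a}e^{nx\zeta}.
\end{equation}

Consider a product of the $T_i$, of any length, that uses exactly $b$ distinct indices. Apply its factors one by one to a unit vector. We track $\|x^{-J(W)}\psi\|$, where $\psi$ is the current vector and $W$ corresponds to the indices met so far. A factor with an old index is a contraction commuting with $J(W)$, so it does not increase this quantity. A factor with a new index satisfies $x^{-J(W')}T_i=T_ix^{-J(Z)}x^{-J(W)}$, so it multiplies the quantity by at most the bound in \eqref{eq:newletter}. Using $J(W)\le n\le ab/2$ at the end, the product has norm at most
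\[
x^n(x^{-a}e^{nx\zeta})^b\le(e/x)^{ab/2}\le(4\mu b^{3/2})^{ab/2}\le N^{-b}.
\]

Expand $(\sum_iT_i)^p$ into words of length $p$. Cut each word greedily into segments with exactly $b$ distinct indices, followed by a remainder with fewer. There are at most $2^p$ patterns of cuts. A pattern with $g$ full segments arises from at most $N^{b(g+1)}b^p$ words, each of norm at most $N^{-bg}$. Thus $\|\sum_iT_i\|^p\le N^b(2b)^p$. Let $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
Set
\[
a=\Big\lceil\frac{16\log N}{\log(d/r)}\Big\rceil,\qquad k=\Big\lceil\frac{4\ell a}{\epsilon}\Big\rceil,\qquad \Lambda=\frac{6k}{a}\le\frac{30\ell}{\epsilon}.
\]
For $a\le n\le k$ we have $b=\lceil2n/a\rceil\le11\ell/\epsilon$. For large $C$, the assumption $d/r\ge C(\ell/\epsilon)^4$ gives $4\mu b^{3/2}\le(d/r)^{-1/8}$ and $\mu\le\epsilon/(130\ell)$. So Lemma~\ref{lem:threshold} applies to all these $n$.

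\emph{The proposal measurement.} On $k$ samples, let $F_i$ be the spectral projector of $J(P_i)$ for eigenvalues at least $\ell a$. We claim that the operators $F_i/\Lambda$, together with a failure outcome, form an $\ell$-wise LOCC POVM. Given at most $\ell$ groups of sizes $k_g$, in a fixed order, use this protocol.
\begin{enumerate}
\item Choose a group $g$ with probability $k_g/k$. Fail if $k_g<a$.
\item Group $g$ performs a measurement with outcomes $(i,c)$ for $c\ge a$, and failure. The effect of $(i,c)$ is $a/(6k_g)$ times the projector onto the eigenvalue $c$ of $J(P_i)$ on that group. These effects sum to at most $\Id$ by Lemma~\ref{lem:threshold}.
\item On outcome $(i,c)$, every other group measures its own count $J(P_i)$. Output $i$ if the total count is at least $\ell a$ and $g$ is the first group with count at least $a$. Otherwise fail.
\end{enumerate}
Every list of counts with total at least $\ell a$ has exactly one such first group $g$, and its projector receives weight $(k_g/k)\cdot a/(6k_g)=1/\Lambda$. The effect of output $i$ is therefore $F_i/\Lambda$ for every partition, which proves the claim.

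\emph{Building a list.} Ignoring labels, run the proposal measurement $\lceil4\Lambda\rceil$ times on fresh samples. Let $\mathcal L$ consist of the outputs and the indices $1,\dots,\lceil8/\epsilon\rceil$. Then $|\mathcal L|\le130\ell/\epsilon$. The operator $\sum_{i\in\mathcal L}P_i$ has the same norm as the block matrix $(P_iP_j)_{i,j\in\mathcal L}$, so
\begin{equation}\label{eq:list}
\Big\|\sum_{i\in\mathcal L}P_i\Big\|\le1+|\mathcal L|\mu\le2 .
\end{equation}
Let $w_i=\Tr(P_i(p_0\rho+p_1\sigma))\ge|\Tr(P_i\Delta)|$, and call $i$ light if $w_i\le\epsilon/4$. By \eqref{eq:list}, $\mathcal L$ contains a light index. Let $i_*$ be an optimal index. If $i_*$ is light, every light index has excess risk at most $\epsilon/2$. Otherwise $J(P_{i_*})$ is binomially distributed with mean at least the integer $\ell a$, and so is at least $\ell a$ with probability at least $1/2$. Then $i_*\notin\mathcal L$ with probability at most $(1-1/(2\Lambda))^{4\Lambda}\le e^{-2}<1/6$. In both cases, with probability at least $5/6$, the list contains an index of excess risk at most $\epsilon/2$.

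\emph{Choosing from the list.} Measure each of $n'=\lceil1536/\epsilon^2\rceil$ fresh samples with the effects $(P_i/2)_{i\in\mathcal L}$ and a failure outcome, as \eqref{eq:list} allows. The empirical distribution of (label, outcome) has expected squared Euclidean error at most $1/n'$. So with probability at least $5/6$ all its entries are accurate to $\epsilon/16$. Since $\Tr(P_i\Delta)=2(\Pr[1,i]-\Pr[0,i])$, we obtain all these values to within $\epsilon/4$. Output the index with the largest estimate.

The excess risk is at most $\epsilon$ with probability at least $2/3$. The rule is $\ell$-wise LOCC and uses $\lceil4\Lambda\rceil k+n'=O(\ell^2a/\epsilon^2)$ samples, where $a=O(\log d/\log(d/r))$.
\end{proof}

\subsection{Lower bound for fully separable rules}

We compare many alternatives with one reference state, as in~\cite{CCHL}. Like the distributed estimation bounds of~\cite{BGMNW}, the argument uses only the product form of the likelihood.

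\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
Let $\gamma=4\epsilon\le1/2$, $p_0=1/2$, $\rho=\Id/d$ and $\sigma_i=(\Id+\gamma X_i)/d$. Under this distribution, each $P_j$ with $j\ne i$ has excess risk
\[
\frac\gamma2\Big(1-\frac{\Tr(P_iP_j)}r\Big)\ge\frac\gamma2(1-\mu^2)>\epsilon .
\]
Simulating the labels as in Section~\ref{sec:together}, a fully separable PAC rule yields a fully separable POVM that outputs $i$ on $\sigma_i^{\otimes m}$ with probability at least $2/3$. Refine it into effects proportional to $\bigotimes_t\ket{v_t}\bra{v_t}$, with unit vectors $v_t$ that depend on the outcome.

Let $\mathsf Q_i$ and $\mathsf Q_0$ be the outcome laws on $\sigma_i^{\otimes m}$ and $(\Id/d)^{\otimes m}$. Their ratio is $\prod_t(1+u_{i,t})$, where $u_{i,t}=\gamma\bra{v_t}X_i\ket{v_t}\ge-1/2$. The measure $(1+u_{i,t})\mathsf Q_0$ is the outcome law when only copy $t$ is in state $\sigma_i$, so $\E_{\mathsf Q_0}u_{i,t}=0$. Using $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$, and then Lemma~\ref{lem:proj}(ii),
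\[
\frac1N\sum_i\mathrm{KL}(\mathsf Q_0\|\mathsf Q_i)\le\sum_t\E_{\mathsf Q_0}\frac1N\sum_iu_{i,t}^2\le\frac{2m\gamma^2}{r}.
\]
On the other hand, the events that the output is $i$ show that the average total variation distance between $\mathsf Q_i$ and $\mathsf Q_0$ is at least $2/3-1/N\ge1/2$. Pinsker's and Jensen's inequalities give $1/4\le m\gamma^2/r$, that is, $m\ge r/(64\epsilon^2)$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:wishart}}

Let $\varrho$ be the irreducible rational representation of $GL_d$ with highest weight $(h_1,\dots,h_d)$, in an inner product that makes it unitary on $U(d)$. Let $W=GG^\dagger\sim\mathsf W_n$, first with $n\ge d$. By the Cholesky decomposition, the diagonal coefficient of $\varrho(W)$ at a unit highest weight vector is $\prod_it_i^{h_i}$, where $t_i$ is the ratio of the $i$th and $(i-1)$th leading principal minors of $W$. The number $t_i$ is the squared distance from row $i$ of $G$ to the span of the earlier rows. So the $t_i$ are independent with laws $\mathrm{Gamma}(n-i+1)$, and the coefficient has mean
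\[
\prod_i\frac{\Gamma(n-i+1+h_i)}{\Gamma(n-i+1)}
\]
whenever all the arguments are positive. Since $\varrho(W)\ge0$ and the law of $W$ is unitarily invariant, Schur's lemma shows that $\varrho(W)$ is then integrable and that its mean is this scalar. If $n<d$ and $h$ is a Young diagram with at most $n$ rows, only the first $n$ minors occur, and the same computation applies.

Taking $n=K$ and $h=\lambda$ gives $(K)_\lambda$. For the inverse moment, $W\mapsto\varrho_\lambda(W^{-1})^{\mathsf T}$ is the dual representation, with highest weight $(-\lambda_d,\dots,-\lambda_1)$. With $n=K+d$ the scalar is $\prod_j\Gamma(K+j-\lambda_j)/\Gamma(K+j)=1/[K]_\lambda$. The arguments are positive because $\lambda_1\le K$. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}

Write $T_U=UTU^\dagger$ and $f_z(U)=\Tr(M_zT_U)$. Since $T$ is traceless,
\[
\sum_\alpha D_\alpha^2T_U=-\sum_\alpha[B_\alpha,[B_\alpha,T_U]]=-2dT_U .
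\]
Moreover $\sum_\alpha(D_\alpha f_z)^2=\|[T_U,M_z-\Id/2]\|_F^2\le\|T\|_F^2$. Invariance of Haar measure allows integration by parts, so
\[
\sum_z\E[p_zf_z]=\frac1{2d}\sum_{z,\alpha}\E[D_\alpha p_z\,D_\alpha f_z]\le\frac{\|T\|_F}{2d}\,\E\sum_z\Big(\sum_\alpha(D_\alpha p_z)^2\Big)^{1/2}\le\frac{\|T\|_F}{2d}\,\E\sqrt{\Fish(U)} .
\]
Both inequalities are Cauchy--Schwarz, and the second uses $\sum_zp_z=1$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}

Choose the $P_i$ independently and uniformly among projectors of rank $r$. For fixed unit vectors $u,w$ and Haar $U$,
\[
\Pr\big[|\bra uU\ket w|^2>20r/d\big]=(1-20r/d)^{d-1}\le e^{-10r}.
\]
The unit sphere of an $r$-dimensional subspace has a $1/4$-net of at most $9^{2r}$ points, and the norm of an operator between two such subspaces is at most twice its largest matrix element over the nets. Hence $\|P_iP_j\|\le2\sqrt{20r/d}\le\mu$ except with probability $9^{4r}e^{-10r}\le e^{-r}$. Since $r\ge\sqrt d$, property (i) fails with probability at most $1/2$ when $d$ is large.

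For a fixed unit vector $v$, the variable $\bra vP_i\ket v$ has law $\mathrm{Beta}(r,d-r)$. Thus $\E\bra vX_i\ket v^2=(d-r)/(r(d+1))\le1/r$. Also $\|X_i\|_F^2\le d^2/r$, so
\[
\E\Big\|\frac1N\sum_iX_i\otimes X_i-\E[X_1\otimes X_1]\Big\|_F^2\le\frac{d^4}{r^2N}=\frac1{4r^2}.
\]
With probability at least $3/4$ this norm is at most $1/r$. Evaluating at $v\otimes v$ then gives (ii) for all $v$ at once. Both properties therefore hold with positive probability. \qed

\end{document}
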